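# Quasi-Polynomial Bounds for Planning and Symbol Learning with Abstract Subgoal Options

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that must choose a fixed sequence of skills, of any length, to maximize its probability of reaching a goal. Each skill is an abstract subgoal option: it overwrites a fixed set of state factors with a fresh sample. We prove that with $k\ge4$ factors and $Q$ abstract states, some $\varepsilon$-optimal plan has length at most $Q\,((\log k)/\varepsilon)^{O(\log k)}$, for arbitrary initiation sets and effect distributions in any dimension. Given the initiation sets, quasi-polynomially many effect samples therefore yield a finite symbolic model that is approximately sound for plans of every length, and whose best plan is near-optimal. If the initiation sets and goal are unknown but come from known classes of finite VC dimension, an agent that observes its state and available options can learn a near-optimal plan from quasi-polynomially many episodes. For $2^{-\sqrt k}\le\varepsilon\le1/32$, a factor of $(1/\varepsilon)^{\Omega(\log k)}$ is necessary in both plan length and sample size.

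## Introduction

A robot equipped with motor skills still has to decide in what order to use them. Konidaris, Kaelbling, and Lozano-Perez (2014) showed that the vocabulary for this decision can be derived from the skills. When every skill is an *abstract subgoal option*, which resets some state variables and leaves the rest alone, a continuous environment has an exact finite symbolic description. Their theory concerns exactly known sets and plans that are certain to succeed. They observed that a learning agent will have neither, and proposed replacing feasibility by probability of success.

Later work supplied the probabilistic semantics and learned such models from data (Konidaris, Kaelbling, and Lozano-Perez 2015; 2018). It left open how much experience guarantees a model whose plans are nearly optimal. The difficulty is that passing a precondition is evidence about the variables that an option leaves unchanged. This evidence accumulates, so there can be infinitely many distinct situations, and a good plan may have to revisit an abstract state many times. With no bound on plan length, small estimation errors can compound without limit. For general stochastic actions, the optimal success probability cannot even be approximated by an algorithm (Madani, Hanks, and Condon 2003).

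We answer this question for abstract subgoal options. Suppose there are $k$ factors, $m$ options and $Q$ abstract states, and for $0<\varepsilon<1$ let

$$L=\left\lceil 20kQ\,(D/\varepsilon)^{D}\right\rceil,\qquad D=1+1100\ln(20k). \tag{1}$$

We show that every goal has an $\varepsilon$-optimal plan of length at most $L$ (Theorem 1). Given the initiation sets, a number of effect samples polynomial in $L$ and $m$ then determines a symbolic model that is sound and complete up to $O(\varepsilon)$ (Theorem 2). When the initiation sets and goal must also be learned, from classes of VC dimension $v$, a number of episodes polynomial in $L$, $m$ and $v$ suffices to find an $O(\varepsilon)$-optimal plan (Theorem 3). Finally, the exponent must grow like $\log k$, so neither plan length nor sample size has a polynomial bound (Theorem 4).

Theorem 1 is the main result. It says that *the useful planning horizon is bounded in terms of the symbolic structure of the domain alone*, however complicated its geometry and however small its probabilities.

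## Background and Setting

### Abstract Subgoal Options

The state space is a product $S=S_1\times\dots\times S_k$ of standard Borel spaces, called *factors*. A factor may contain any number of continuous variables. The start state is drawn from a distribution $\nu_0$.

The agent has a set $O$ of $m$ options (Sutton, Precup, and Singh 1999). Each option $o$ has a measurable initiation set $\mathrm{Pre}(o)\subseteq S$, a set of factors $\mathrm{mask}(o)$, and a distribution $\mathrm{Eff}(o)$ over the joint values of those factors. The option can be executed only from $\mathrm{Pre}(o)$. It *writes* an independent sample from $\mathrm{Eff}(o)$ into the masked factors and leaves the others unchanged.

Following Konidaris, Kaelbling, and Lozano-Perez (2014), we count each part of a partitioned option as a separate option. We also treat a measurable goal $g\subseteq S$ as an extra option $o_g$ with initiation set $g$ and an empty mask. Probabilistic preconditions can be modeled by one more factor, holding a uniform random number that every option redraws.

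### Probabilistic High-Level Planning

A *symbolic model* consists of finitely many propositions, a distribution over their initial values, and one operator for each option. An operator has a Boolean precondition and a finite distribution over sets of effects, as in PPDDL (Younes and Littman 2004). Plans in both the environment and the model are open-loop: they are sequences chosen before execution begins.

## Abstract States and Plans

It is convenient to let a run continue after a precondition is violated, and to record where the violations occur.

**Definition 1.** *The* unchecked run *of a plan $p=(o_1,\dots,o_T)$ is the Markov chain $s_0,\dots,s_T$ in which $s_0\sim\nu_0$ and $s_t$ is obtained from $s_{t-1}$ by applying the effect of $o_t$. Set $o_{T+1}=o_g$. Step $t$* fails *if $s_{t-1}\notin\mathrm{Pre}(o_t)$, and $Z\subseteq\{1,\dots,T+1\}$ is the set of failing steps.*

The success probability of $p$ is $P(p)=\Pr(Z=\emptyset)$. We write $\mathrm{OPT}=\sup_pP(p)$, taken over plans of all lengths, and call $p$ *$\varepsilon$-optimal* if $P(p)\ge\mathrm{OPT}-\varepsilon$.

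Let $\nu_t$ be the distribution of $s_t$. It is obtained from $\nu_{t-1}$ by integrating out $\mathrm{mask}(o_t)$ and multiplying by $\mathrm{Eff}(o_t)$. This is the distributional form of the projection update used to construct symbolic models.

**Definition 2.** *An* abstract state *is a distribution $\nu_T$ arising from a plan whose $T\ge0$ options can all be executed with positive probability. The number of abstract states is $Q$.*

The distribution $\nu_T$ is determined by which option, if any, last wrote each factor. Hence $Q\le(m+1)^k$. The number $Q$ does not depend on the goal.

Abstract states do not determine success probabilities. Let $x$ be uniform on $[0,1]$. Suppose one option requires $x<1/2$, another requires $x\ge1/2$, and neither writes $x$. Multiplying their precondition probabilities gives $1/4$, but running one after the other always fails. Now insert an option that redraws $x$ between them. It leaves the abstract state unchanged and raises the success probability to $1/4$.

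So loops in the abstract state graph can be useful. The options in a loop have their own preconditions, which may call for further loops. We must bound this nesting.

## The Length of Near-Optimal Plans

For $\lambda>0$, call a plan *$\lambda$-best* if it maximizes $P(p)-\lambda|p|$. Such a plan exists, because the empty plan scores at least zero and all plans longer than $1/\lambda$ score below zero. Fix a nonempty $\lambda$-best plan $p$ of length $T$. Then $P(p)\ge\lambda T>0$, so each of its distributions $\nu_t$ is an abstract state.

For an interval of steps $I=(c,d]=\{c+1,\dots,d\}$, where $0\le c<d\le T$, define

$$G(I)=\Pr(\emptyset\ne Z\subseteq I),\qquad M(I)=G(I)+\lambda|I|,\qquad q(I)=|\{\nu_t:t\in I\}|.$$

The quantity $M(I)$ is the part of the plan's loss for which $I$ is solely responsible. We will show that it grows faster than linearly in $|I|$. Since it is at most 1, the plan must be short.

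**Definition 3.** *An interval $J=(t,t']$ is a* loop *if $\nu_t=\nu_{t'}$. A loop $J\subseteq I=(c,d]$ is* shielded *in $I$ if every factor written in $J$ is also written in $(c,t]$ and in $(t',d]$.*

### Deleting Loops

A loop is worth keeping only if it removes a negative correlation between earlier and later failures. The next lemma bounds the total worth of disjoint loops, with a constant that does not depend on how many there are.

**Lemma 1.** *Partition $I$ into consecutive intervals $I_1,\dots,I_r$. Let $\mathcal L$ be a collection of these pieces that are shielded loops in $I$. Then*

$$\sum_{J\in\mathcal L}M(J)\le12\sqrt{M(I)\Big(M(I)-\sum_{i=1}^rM(I_i)\Big)}.$$

*Proof.* **Deleting one loop.** Let $J=(t,t']\in\mathcal L$. Write $s_t=(z,x)$ and $s_{t'}=(z,x')$, where $x$ and $x'$ are the values of the factors written in $J$. The value $x'$ is independent of $(z,x)$. Since $\nu_t=\nu_{t'}$, it follows that $z,x,x'$ are independent and that $x$ and $x'$ have the same distribution $\kappa$. We write $E_x$ and $\mathrm{Cov}_x$ for expectation and covariance over $x\sim\kappa$ with $z$ fixed.

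Let $\alpha(s)$ be the probability that no step up to $t$ fails, given $s_t=s$. Let $\beta(s)$ be the probability that no step after $t'$ fails, given $s_{t'}=s$. By the Markov property,

$$P(p)+G(J)=\Pr(Z\subseteq J)=E[\alpha(z,x)\beta(z,x')].$$

The plan with $J$ deleted succeeds with probability $E[\alpha(z,x)\beta(z,x)]$. This is at most $P(p)-\lambda|J|$, because $p$ is $\lambda$-best. Subtracting,

$$M(J)\le-E\big[\mathrm{Cov}_x(\alpha,\beta)\big]. \tag{2}$$

**Restricting to $I$.** Let $\Omega^-$ be the event that no step up to $c$ fails, and $\Omega^+$ the event that no step after $d$ fails. Put $\omega=\Pr(\Omega^-\cap\Omega^+)\ge P(p)>0$, and use a star to denote conditioning on $\Omega^-\cap\Omega^+$. The event $\Omega^-$ is determined by $s_0,\dots,s_c$, and $\Omega^+$ by $s_d,\dots,s_T$. So under $\Pr^*$, past and future remain conditionally independent given $s_u$, for $c\le u\le d$. Define

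$$a_u={\Pr}^*(\text{a step in }(c,u]\text{ fails}\mid s_u),\qquad b_u={\Pr}^*(\text{a step in }(u,d]\text{ fails}\mid s_u).$$

For the loop $J$, set $A=\Pr(\Omega^-\mid s_t)$ and $B=\Pr(\Omega^+\mid s_{t'})$. Both depend only on $z$. For $A$, the values written during $(c,t]$ include $x$ and are independent of $s_0,\dots,s_c$, so $A$ is a function of the remaining factors. For $B$, all of $x'$ is overwritten by time $d$.

The density of $(z,x,x')$ under $\Pr^*$, relative to $\Pr$, is therefore $A(z)B(z)/\omega$. In particular, under $\Pr^*$ the three variables remain independent and $x,x'\sim\kappa$. Regard $a=a_t$ and $b=b_{t'}$ as functions on $S$. Where $AB>0$ we have $\alpha=A(1-a)$ and $\beta=B(1-b)$, and elsewhere the covariance in (2) vanishes. Thus

$$M(J)\le-\omega\,E^*\big[\mathrm{Cov}_x(a,b)\big]. \tag{3}$$

**Bounding the covariance.** For $f,h\ge0$,

$$-(f^2-1)(h^2-1)\le3\big[(f-1)^2+(h-1)^2\big].$$

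Indeed, the left side is positive only if $f$ and $h$ lie on opposite sides of 1, say $f=1+y$ and $h=1-y'$ with $y\ge0$ and $0\le y'\le1$. It then equals $(2y+y^2)(2y'-y'^2)\le4yy'+y^2\le3(y^2+y'^2)$.

Let $\bar a=E_xa$ and $\bar b=E_xb$. Take $f=\sqrt{a/\bar a}$ and $h=\sqrt{b/\bar b}$, average over $x$, and multiply by $\bar a\bar b$. Using $E_x(f-1)^2=2(1-E_xf)$, the same identity for $h$, and $\bar a,\bar b\le1$, we obtain

$$-\mathrm{Cov}_x(a,b)\le6\,\bar b\big(\sqrt{\bar a}-E_x\sqrt a\big)+6\,\bar a\big(\sqrt{\bar b}-E_x\sqrt b\big). \tag{4}$$

This also holds trivially when $\bar a\bar b=0$.

**Summing over loops.** Write $I_i=(t_{i-1},t_i]$ and $\phi_i=\sqrt{a_{t_i}}$, so that $\phi_0=0$. Define

$$\Delta_i=E^*\big[(\phi_i-\phi_{i-1})\,b_{t_i}\big].$$

The Markov property gives $a_{t_i}\ge E^*[a_{t_{i-1}}\mid s_{t_i}]$. Together with Jensen's inequality, this yields

$$\Delta_i\ge E^*\Big[\Big(\sqrt{E^*[a_{t_{i-1}}\mid s_{t_i}]}-E^*\big[\sqrt{a_{t_{i-1}}}\mid s_{t_i}\big]\Big)\,b_{t_i}\Big]\ge0.$$

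When $I_i\in\mathcal L$, the middle expression is exactly $E^*[\bar b(\sqrt{\bar a}-E_x\sqrt a)]$.

Let $\Lambda_j$ be the event that some step fails and the last failure lies in $I_j$. By the Markov property, $b_{t_i}$ can be replaced in $\Delta_i$ by the indicator of $\bigcup_{j>i}\Lambda_j$. The sum then telescopes, and the Cauchy–Schwarz inequality gives

$$\sum_i\Delta_i=\sum_jE^*[\phi_{j-1}\mathbf 1_{\Lambda_j}]\le\Big(\sum_j{\Pr}^*(\Lambda_j)\Big)^{1/2}\Big(\sum_jE^*[a_{t_{j-1}}\mathbf 1_{\Lambda_j}]\Big)^{1/2}.$$

The first sum on the right is $G(I)/\omega$. The event $\Lambda_j$ depends only on the run from time $t_{j-1}$ onward, so the second sum is the $\Pr^*$-probability that at least two pieces contain failures. It equals $X/\omega$, where

$$X=G(I)-\sum_iG(I_i)=M(I)-\sum_iM(I_i).$$

Hence the $E^*$-expectations of the first term of (4), summed over $\mathcal L$, total at most $6\sqrt{G(I)X}/\omega$. Reversing time exchanges $a$ with $b$ and last failures with first failures, and gives the same bound for the second term. The lemma follows from (3) and $G(I)\le M(I)$. $\square$

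### Finding Loops

Next we show that shielded loops occupy a constant fraction of any long interval. Put $K=20k$.

**Lemma 2.** *Let $|I|=\ell$ and $q(I)=q$, with $\ell>Kq$. Then $I$ has a partition into at least two intervals $I_i$ such that $\sum_iq(I_i)\le Kq$, and the pieces that are shielded loops have total length at least $3\ell/8$.*

*Proof.* For each factor written in $I$, mark the first and last steps of $I$ that write it. There are at most $2k$ marked steps, and each becomes a piece on its own. The unmarked steps form at most $2k+1\le3k$ maximal intervals, which we call *blocks*. Every loop inside a block is shielded in $I$.

Fix a block. For each distribution $\nu$ occurring in it, let $J_\nu=(t,t']$, where $t$ and $t'$ are the first and last steps of the block with $\nu_t=\nu_{t'}=\nu$. Each nonempty $J_\nu$ is a loop, and together they cover all but at most $q$ steps of the block.

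Choose a smallest subfamily with the same union, and order it from left to right. Members two places apart are disjoint, since otherwise the member between them would be redundant. So the odd-numbered members are pairwise disjoint, as are the even-numbered ones, and one of these two families covers at least half of the union. Take its members as pieces, along with the maximal intervals of the block that remain. Over all blocks, the chosen loops have total length at least

$$(\ell-2k-3kq)/2\ge(\ell-5kq)/2\ge3\ell/8.$$

The first step of $I$ lies in no chosen loop, so there are at least two pieces.

No $J_\nu$ contains two chosen loops, since it could then replace both in the smallest subfamily. Within a block, no two remainder pieces are adjacent. Thus at most three pieces lie strictly between those containing the first and last occurrences of $\nu$, and $\nu$ occurs in at most five pieces of the block. It follows that $\sum_iq(I_i)\le15kq+2k\le Kq$. $\square$

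### Bounding the Length

Let $\theta=1/(1100\ln K)$, so that $D=(1+\theta)/\theta$. Define $F(\ell,q)=\ell^{1+\theta}(Kq)^{-\theta}$.

**Lemma 3.** *Every interval $I$ satisfies $M(I)\ge\lambda F(|I|,q(I))$.*

*Proof.* We use induction on $\ell=|I|$. Write $q=q(I)$ and $Y=\lambda F(\ell,q)$. If $\ell\le Kq$, then $Y\le\lambda\ell\le M(I)$.

Otherwise take the partition of Lemma 2, with shielded loops $\mathcal L$. Hölder's inequality gives $\sum F(\ell_i,q_i)\ge F(\sum\ell_i,\sum q_i)$. Applying the induction hypothesis to all the pieces, and then to the loops alone,

$$\sum_iM(I_i)\ge K^{-\theta}Y\ge\Big(1-\frac1{1100}\Big)Y,\qquad\sum_{J\in\mathcal L}M(J)\ge\Big(\frac38\Big)^{1+\theta}K^{-\theta}Y>0.37\,Y.$$

If $M(I)<Y$, then Lemma 1 bounds the second sum by $12Y/\sqrt{1100}<0.37\,Y$, a contradiction. $\square$

**Theorem 1.** *In any environment with abstract subgoal options, $k$ factors and at most $Q$ abstract states, every goal has an $\varepsilon$-optimal plan of length at most $L$, where $L$ is given by (1).*

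*Proof.* Let $V(\lambda)=\max_p\,(P(p)-\lambda|p|)$, and let $T_\lambda$ be the length of a $\lambda$-best plan $p$. If $T_\lambda>0$, Lemma 3 gives

$$\lambda T_\lambda^{1+\theta}(KQ)^{-\theta}\le M((0,T_\lambda])\le1-P(p)+\lambda T_\lambda\le1.$$

In all cases, therefore, $\lambda T_\lambda\le(KQ\lambda)^{1/D}$.

The function $V$ is convex, has $-T_\lambda$ as a subgradient at $\lambda$, and tends to $\mathrm{OPT}$ as $\lambda\downarrow0$. Hence

$$\mathrm{OPT}-V(\lambda)\le\int_0^\lambda(KQu)^{1/D}\,\frac{du}u=D\,(KQ\lambda)^{1/D}.$$

Take $\lambda=(\varepsilon/D)^D/(KQ)$. A $\lambda$-best plan then has $P(p)\ge V(\lambda)\ge\mathrm{OPT}-\varepsilon$ and length at most $1/\lambda\le L$. $\square$

## Constructing a Probabilistic Domain Description

Theorem 1 lets us build a symbolic model directly from samples. In this section the initiation sets are given as classifiers, and may be arbitrary measurable sets.

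**Building the Symbol Set** Draw a list of $N$ independent samples from each $\mathrm{Eff}(o)$, and one more such list from $\nu_0$. For each factor, the symbolic state records which sample supplies its current value. In binary this takes $k\lceil\log_2((m+1)N)\rceil$ propositions, and we add one more to signal a dead end. Each symbolic state decodes to a point of $S$. Initially, all factors refer to the same uniformly chosen start sample.

**Constructing Operators** The operator for $o$ applies when there is no dead end and the decoded point lies in $\mathrm{Pre}(o)$. With probability $\varepsilon/L$ it signals a dead end. Otherwise it picks one sample of $\mathrm{Eff}(o)$ uniformly and makes every masked factor refer to it. The goal holds when there is no dead end and the decoded point lies in $g$.

Remembering sample identities preserves the correlations between preconditions. The dead ends stop very long plans from exploiting sampling error. We write $\tilde P(p)$ for the success probability of $p$ in this model.

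The analysis uses three standard facts (see Boucheron, Bousquet, and Lugosi 2005), under the usual measurability conventions.

1. *Sauer's lemma.* A class of VC dimension at most $v$ induces at most $(n+1)^v$ patterns on $n$ points.
2. *The VC inequality.* If a family of events induces at most $\Gamma$ patterns on any $n$ points, then the largest gap between probability and frequency in $n$ independent draws has expectation at most $2\sqrt{2\ln(2\Gamma)/n}$.
3. *McDiarmid's inequality.* If changing one of $n$ independent variables changes a function by at most $c$, the function exceeds its mean by more than $c\sqrt{n\ln(1/\delta)/2}$ with probability at most $\delta$.

For each $o\in O\cup\{o_g\}$, fix a class $\mathcal C_o$ of subsets of $S$ with VC dimension at most $v\ge1$. For $C=(C_o)\in\prod_o\mathcal C_o$ and a sequence $w$ over $O\cup\{o_g\}$, let $\pi_C(w)$ be the probability that no step of $w$ fails when the sets $C_o$ are the initiation sets. Let $\hat\pi_C(w)$ be the same probability when the start state and effects are drawn uniformly from the sample lists, with no dead ends.

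**Lemma 4.** *There is an $N$ polynomial in $H,m,v,1/\varepsilon$ and $\log(1/\delta)$ such that, with probability at least $1-\delta$, we have $|\hat\pi_C(w)-\pi_C(w)|\le\varepsilon$ for all $C$ and all $w$ of length at most $H$.*

*Proof.* Define $U_C(w)$ like $\hat\pi_C(w)$, but drawing from the lists without replacement. The two differ by at most the probability of a repeated draw, which is at most $H^2/N$.

Permute each list at random and cut out $n=\lfloor N/H\rfloor$ disjoint groups of $H$ samples. The $j$th groups of all the lists form *scenario* $j$. A scenario determines an unchecked run of every $w$: it begins at the first start sample, and step $t$ uses the $t$th sample in its option's group. The scenarios are independent and identically distributed, and each run has the true distribution. Moreover, $U_C(w)$ is the conditional expectation, given the lists, of the fraction of scenarios in which no step fails.

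By Sauer's lemma, the pairs $(C,w)$ induce at most $\Gamma=(m+2)^H(nH+1)^{v(m+1)}$ success patterns on $n$ scenarios. Jensen's inequality and the VC inequality give

$$E\sup_{C,w}|U_C(w)-\pi_C(w)|\le2\sqrt{2\ln(2\Gamma)/n}.$$

Changing one sample changes each $U_C(w)$ by at most $H/N$. So with probability at least $1-\delta$, the supremum exceeds its mean by at most $H\sqrt{(m+1)\ln(1/\delta)/(2N)}$. A polynomial $N$ makes each of the three error terms at most $\varepsilon/3$. $\square$

**Theorem 2.** *Consider an environment as in Theorem 1, with known initiation sets, and a class of goals of VC dimension at most $v$. For some $N$ polynomial in $L,m,v$ and $\log(1/\delta)$, with probability at least $1-\delta$ the model has both of the following properties for every goal in the class.*

1. *Soundness: $\tilde P(p)\le P(p)+\varepsilon$ for every plan $p$, of any length.*
2. *Completeness: some plan has $\tilde P(p)\ge\mathrm{OPT}-3\varepsilon$.*

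*In particular, an optimal plan in the model is $4\varepsilon$-optimal in the environment.*

*Proof.* Apply Lemma 4 with $H=\lceil L/\varepsilon^2\rceil+1$, the given class of goals, and $\mathcal C_o=\{\mathrm{Pre}(o)\}$ for $o\in O$. Since $1/\varepsilon\le L$, the required $N$ is polynomial as stated. Write $\hat P(p)=\hat\pi_C(p\,o_g)$, so that $\tilde P(p)=(1-\varepsilon/L)^{|p|}\hat P(p)$.

If $|p|<H$, then $\tilde P(p)\le\hat P(p)\le P(p)+\varepsilon$. If $|p|\ge H$, then $\tilde P(p)\le e^{-1/\varepsilon}\le\varepsilon$. This proves soundness. The plan of Theorem 1 satisfies $\tilde P(p)\ge\hat P(p)-\varepsilon\ge\mathrm{OPT}-3\varepsilon$, which proves completeness. $\square$

Since $\log Q\le k\log(m+1)$, at fixed confidence the number of propositions is polynomial in $k$, $\log m$, $\log v$ and $\log(1/\varepsilon)$. Operator preconditions can be evaluated by calling the classifiers. They can also be tabulated, using at most $((m+1)N)^r$ entries for an initiation set that depends on $r$ factors.

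## Learning from Experience

An autonomous agent is not given its initiation sets, and it can sample an effect only after reaching a state where the option applies. We now assume only that it can run *episodes*. An episode starts from $\nu_0$. At each state, the agent observes the state, which options are available, and whether the goal holds. It then executes an available option or stops.

**Theorem 3.** *Consider an environment as in Theorem 1. Suppose the agent knows the masks, the bound $Q$, and classes $\mathcal C_o$ of VC dimension at most $v$ containing the initiation sets and the goal. Then with probability at least $1-\delta$ it can find a $5\varepsilon$-optimal plan, using a number of episodes and option executions polynomial in $L,m,v$ and $\log(1/\delta)$.*

*Proof.* Let $H=L+1$ and $R=m+\lfloor2HQ/\varepsilon\rfloor+1$. Take $N$ from Lemma 4 with failure probability $\delta/2$. Write $\pi(w)$ for $\pi_C(w)$ under the true sets.

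The agent first collects $N$ start states. An option becomes *known* once it has been executed $N$ times, and its first $N$ outcomes form its list. We may regard all lists as drawn in advance, so Lemma 4 applies. A *probe* is a sequence of length at most $H$ consisting of known options followed by either $o_g$ or one unknown option. The data determine $\hat\pi_C(w)$ for every probe, because its last effect is never tested.

In each of $R$ rounds, the agent chooses a probe $w$, and a tuple $C$ consistent with all observations so far, to maximize $\hat\pi_C(w)$. It runs $w$ for $n$ episodes, stopping an episode if the next option is unavailable. Finally, among the probes it ran that end in $o_g$, it returns the one with the highest success frequency in its round. If there is none, it returns the empty plan.

Let $E_C$ be the set of states on which some $C_o$ differs from $\mathrm{Pre}(o)$. Let $d_w(E)$ be the expected number of steps of $w$ attempted from a state in $E$ during one episode. For a polynomial $n\ge2N/\varepsilon$, with probability at least $1-\delta/2$ the following hold in every round:

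- the success frequency of $w$ is within $\varepsilon/2$ of $\pi(w)$;
- every $C$ consistent with that round's observations has $d_w(E_C)\le\varepsilon/(2R)$.

The first statement follows from McDiarmid's inequality. For the second, consider the events that an episode attempts a step from $E_C$. They induce at most $(nH+1)^{v(m+1)}$ patterns on $n$ episodes, and have frequency zero when $C$ is consistent. The VC and McDiarmid inequalities bound their probabilities by $\varepsilon/(2RH)$, and an episode attempts at most $H$ steps. Assume from now on that both statements and the conclusion of Lemma 4 hold.

Append $o_g$ to the plan of Theorem 1, and cut it after its first unknown option if it has one. The result is a probe with $\pi\ge\mathrm{OPT}-\varepsilon$. The true sets are always consistent, so the pair chosen in each round satisfies $\pi_C(w)\ge\mathrm{OPT}-3\varepsilon$.

Call a round *misleading* if $\pi_C(w)-\pi(w)>\varepsilon$. If an unchecked run passes under $C$ but fails under the true sets, its first failing step is attempted from $E_C$. So $d_w(E_C)>\varepsilon$ in a misleading round.

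Let $\rho$ be the sum of all the abstract states, a measure of mass at most $Q$. Every $d_w$ is at most $H\rho$. Let $f_j\in[0,H]$ be its density with respect to $\rho$ in round $j$, and set $f_0=0$. If round $j$ is misleading, then

$$\int\max_{i\le j}f_i\,d\rho-\int\max_{i<j}f_i\,d\rho\ge\int_{E_C}\Big(f_j-\sum_{i<j}f_i\Big)d\rho\ge\frac\varepsilon2.$$

The integral of the running maximum never decreases and is at most $HQ$. Hence at most $2HQ/\varepsilon$ rounds are misleading. In all other rounds, $\pi(w)\ge\mathrm{OPT}-4\varepsilon$.

If $\mathrm{OPT}\le5\varepsilon$, every plan is $5\varepsilon$-optimal. Otherwise $\pi(w)>\varepsilon$ in those other rounds. If such a probe ends in an unknown option, that option is executed at least $n\varepsilon/2\ge N$ times and becomes known. This happens at most $m$ times. So some round runs a probe that ends in $o_g$ and has $\pi(w)\ge\mathrm{OPT}-4\varepsilon$. Selecting by observed frequency loses at most a further $\varepsilon$. $\square$

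## Planning in the Nested Corridors Domain

We now construct a domain in which useful loops nest deeply. Each level tests a randomly selected bit twice, for opposite values. The agent can pass both tests only if that bit is redrawn between them, and each redraw requires a visit to the level below.

Fix a depth $d$, a width $b$ and a corridor length $h$. Let $\gamma_i=\frac12(16b)^{1-i}$ for $1\le i\le d$. There are $d(b+1)+2$ factors:

- a location, which is an entrance $A_i$, a hall $B_i$, or one of $h$ corridor cells;
- for each level $i$, fair bits $x_{i,1},\dots,x_{i,b}$;
- for each level $i$, a selector $z_i$ that equals each of $1,\dots,b$ with probability $\gamma_i/b$, and is otherwise 0;
- a fault bit $y$ that equals 1 with probability $\eta$.

The agent starts at $A_1$. The other factors are drawn independently from these distributions, both initially and whenever they are redrawn. The *entry test* of level $i$ requires $z_i=0$ or $x_{i,z_i}=1$. Its *exit test* requires $z_i=0$ or $x_{i,z_i}=0$. The goal is to be at $B_1$ and satisfy exit test 1. Table 1 lists the options.

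| Option | Precondition | Moves to | Redraws |
|---|---|---|---|
| $\text{enter}_i$ | at $A_i$; entry test $i$ | $B_i$ | nothing |
| $\text{down}_i$, $i<d$ | at $B_i$ | $A_{i+1}$ | $z_{i+1}$ and all $x_{i+1,j}$ |
| $\text{down}_d$ | at $B_d$ | cell 1 | $y$ |
| $\text{walk}_t$, $t<h$ | at cell $t$ | cell $t+1$ | nothing |
| $\text{up}_{i,j}$, $i<d$ | at $B_{i+1}$; exit test $i+1$ | $B_i$ | $x_{i,j}$ |
| $\text{up}_{d,j}$ | at cell $h$; $y=0$ | $B_d$ | $x_{d,j}$ |

*Table 1: The options of the nested corridors domain.*

There is one abstract state per location, so $Q=2d+h$. There are $Q-1+db$ options.

**Theorem 4.** *Let $2^{-\sqrt k}\le\varepsilon\le1/32$, let $Q\ge\sqrt k$ be an integer, and put $W=(1/\varepsilon)^{(\log_2k)/20}$. There are two environments with the same masks, initiation sets and goal, each with at most $k$ factors, $Q$ abstract states and at most $Q+k$ abstract subgoal options, such that:*

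1. *in the first, every $\varepsilon$-optimal plan has length at least $QW/4$;*
2. *any learner that returns an $\varepsilon$-optimal plan with probability at least $2/3$ in both needs a budget of at least $W/2$ start samples and option executions in total, even if it knows the initiation sets and can execute options from states of its choice.*

*Proof.* The hypotheses imply $k\ge25$. Take $d=\lfloor\log_{16}(1/(2\varepsilon))\rfloor$, $b=\lceil\sqrt k\rceil$ and $h=Q-2d$. Then $1\le d\le\sqrt k/4$, so $d(b+1)+2\le k$ and $h\ge Q/2$. Also $d\ge\frac1{10}\log_2(1/\varepsilon)$, so $b^d\ge W$. Put $\Delta=16^{-d}\ge2\varepsilon$. The first environment has $\eta=0$, and the second has $\eta=\gamma_d/b$.

A plan that violates a location constraint always fails, while $\text{enter}_1$ alone succeeds with probability $1/2$. So we need only consider plans that respect the locations. Such a plan is a tree of *visits*. The root is the visit to level 1. The children of a visit to level $i$ are its excursions to level $i+1$, each labeled by the index $j$ of the option $\text{up}_{i,j}$ that ends it. The nodes at level $d+1$ are walks along the corridor.

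Different nodes test different samples, so they fail independently. A walk fails with probability $\eta$. Consider a visit to level $i\le d$ with $z_i=j\ne0$. It passes both tests with probability $1/4$ if it has a child labeled $j$, and with probability 0 otherwise. If its children have $r$ distinct labels, it therefore fails with probability

$$\gamma_i\Big(1-\frac r{4b}\Big).$$

Define the cost of a plan as $-\ln P(p)$, which is a sum over its nodes. The function $-\ln(1-u)$ has slope between 1 and 2 on $[0,1/2]$. So a visit to level $i$ costs at most $2\gamma_i$, and each new label among its children lowers its cost by between $\gamma_i/(4b)$ and $\gamma_i/(2b)$.

In the first environment, take a plan with at most $b^d/2$ walks. Remove every subtree whose label repeats that of an earlier sibling, which does not increase the cost. Then add the missing children from the top down, until the tree is the complete $b$-ary tree $p^*$. Adding a childless visit to level $i+1\le d$ changes the cost by at most $2\gamma_{i+1}-\gamma_i/(4b)<0$. Adding a walk lowers it by at least $\gamma_d/(4b)$. At least $b^d/2$ walks are added, so the cost falls by at least $b^d\gamma_d/(8b)=\Delta$. A union bound gives

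$$P(p^*)\ge1-\tfrac34\sum_ib^{i-1}\gamma_i\ge\tfrac35.$$

The original plan thus falls short of optimal by at least $\frac35(1-e^{-\Delta})>\Delta/2\ge\varepsilon$. Every $\varepsilon$-optimal plan therefore has more than $b^d/2$ walks, each of at least $h$ steps. This proves the first claim.

In the second environment, removing a walk lowers the cost by at least $\eta-\gamma_d/(2b)=\gamma_d/(2b)$. A plan with more than $b^d/2$ walks therefore has $P(p)\le e^{-2\Delta}\,\mathrm{OPT}$. Since $\mathrm{OPT}\ge1/2$, it falls short of optimal by more than $\Delta/2$. Hence no plan is $\varepsilon$-optimal in both environments.

The experience of a learner with a budget of $n$ samples can be coupled across the two environments so that it is identical unless some draw of $y$ equals 1. This has probability at most $n\eta$. Success in both environments requires $n\eta\ge1/3$, so $n\ge b/(3\gamma_d)\ge b^d/2\ge W/2$. $\square$

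With $Q=k$ and $\varepsilon=1/k$, both lower bounds are $k^{\Omega(\log k)}$. No polynomial in $k,m,Q$ and $1/\varepsilon$ can therefore replace $L$. When $2^{-\sqrt k}\le\varepsilon\le\min\{1/32,\,1/\log_2k\}$ and $Q\ge\sqrt k$, Theorems 1 and 4 show that the worst-case length of a shortest $\varepsilon$-optimal plan is

$$Q\cdot(1/\varepsilon)^{\Theta(\log k)}.$$

## Related Work

The use of abstract subgoal options, factors and projection to construct symbols is due to Konidaris, Kaelbling, and Lozano-Perez (2014). The same authors (2015; 2018) introduced distributional symbols and showed that exact preconditions and images determine plan success probabilities. Subsequent systems explore actively (Andersen and Konidaris 2017) and transfer symbols between tasks (James, Rosman, and Konidaris 2020).

The closest guarantees are more recent. Rodriguez-Sanchez and Konidaris (2024) bound value loss in terms of one-step model error and a discount factor. Ahmetoglu et al. (2025) characterize when an abstraction grounded in distributions is Markov and approximately model-preserving. Yang et al. (2025) bound the prediction error of learned predicates for deterministic skills and a finite hypothesis class. Stern and Juba (2017) give sample bounds for action models over a supplied vocabulary. We know of no earlier bound, for stochastic abstract subgoal options, that guarantees near-optimality against plans of every length using only the parameters considered here.

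Other restrictions also make unbounded-horizon values approximable. Chatterjee et al. (2024) treat ergodic unobservable MDPs with average reward, and Fijalkow et al. (2026) treat reachability in posterior-deterministic POMDPs. Both assume finite state spaces. Our environments need satisfy neither restriction, since a factor may persist indefinitely and its redrawn values are hidden from the plan. For finite domains with rational probabilities, Theorem 1 makes $\mathrm{OPT}$ approximable by enumeration.

Once the horizon is bounded, our statistical arguments adapt established methods. Random discretization follows Rust (1997), and reusable scenarios follow Kearns, Mansour, and Ng (1999) and Ng and Jordan (2000). The permutation argument in Lemma 4 is due to Hoeffding (1963). Theorem 3 combines optimism about unknown actions (Brafman and Tennenholtz 2002) with a coverability argument in the spirit of Xie et al. (2023). The square-root potential in Lemma 1 is related to the Efron–Stein and $\Phi$-entropy methods (Boucheron, Lugosi, and Massart 2013). The new ingredients are the loop inequality, the induction across scales, and the lower-bound construction.

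## Discussion and Conclusions

Neither of our two modeling assumptions can simply be dropped. First, effects must not depend on the state from which an option starts. Let $x$ be uniform on the circle $[0,1)$. Suppose one option requires $x<1/2$ and sets a flag, another rotates $x$ by $1/(2n)$, and the goal requires the flag and $x\ge1/2$. There are only two abstract states and $\mathrm{OPT}=1/2$, yet a plan of length $T$ succeeds with probability at most $T/(2n)$. Second, plans must be open-loop. A policy that retries an option with success probability $1/n$ reaches the goal almost surely, but needs about $n$ steps.

Our bounds concern plan length and experience. We make no claim of computational efficiency, and the constant in (1) is far too large for numerical use. One gap also remains: for fixed $\varepsilon$, our upper bound on length is $Q\,k^{O(\log\log k)}$, while the lower bound is $Q$ times a power of $k$.

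Within these limits, deriving symbols from skills survives the move from certainty to probability and from given models to learned ones. The experience it requires can be bounded in advance, without assuming a horizon, smoothness, or a minimum transition probability, and in the worst case that amount is quasi-polynomial.
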